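# Finite-Sample Post-Clustering Selective Inference for Sparse Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patients in electronic health records are measured a few times each, at times that differ between patients. Zhu, Gai and Zhang (2024) proposed a selective test for the difference between two clusters of such records. Their guarantees rest on a limit with infinitely many measurements per patient, and they left the finite-sample problem open. We construct a p-value that controls the selective type-I error for every sample size and every number of visits. The mean and covariance functions are unknown, and the laws of the visit times and measurement errors are arbitrary. The guarantee covers any clustering rule outside a set of partitions of prescribed, arbitrarily small probability. It covers every partition once a symmetric rule is randomized with negligible probability, and we show that some such qualification is unavoidable. With $n$ subjects and $r\ge3$ visits, the test detects a sup-norm separation of order $\max\{(nr^2)^{-1/10},n^{-1/8}\}$ between Lipschitz mean curves, up to a logarithmic factor. No valid test does better. For bounded $r$ and fixed error levels, the minimax rate is exactly $n^{-1/10}$.

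## 1 Introduction

Clustering longitudinal records is a common way to look for disease subtypes. A clustering algorithm returns separated groups even from a homogeneous population, so a test of the difference between them must account for how they were found. Selective inference does this by controlling the type-I error conditionally on the reported partition.

Zhu, Gai and Zhang (2024), hereafter ZGZ, brought this approach to functional data. Their procedure, PSIMF, embeds each record by ridge regression, whitens and clusters the coefficients, and refers the cluster contrast to a truncated $\chi$ distribution. Their Theorem 4.1 gives selective type-I error control, assuming that the whitened contrast is exactly a scaled standard normal vector. They justify this assumption by letting the number of visits per subject tend to infinity and treating the covariance as known. Their Theorem 4.2 gives power tending to one when the separation between the means also tends to infinity, under a further condition on the truncation set. They list finite-sample guarantees for both errors, and non-uniform visit times, as open problems.

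This paper addresses these problems with a different test.

### 1.1 Application: Phenotyping from Sparse Records

A laboratory value such as serum creatinine may be recorded only a handful of times per patient. Two patients with the same mean trajectory can then look different because they were measured at different times, and a clustering algorithm can turn this difference into a spurious subtype. Our test avoids the problem by comparing visits within a patient. Group membership persists from one visit to the next, whereas the effects of visit timing and measurement error do not.

### 1.2 Main Contributions

1. **Finite-sample validity (Theorem 4.1).** We control the selective type-I error with no limit in the number of subjects or visits. We need no knowledge of the mean, the covariance or their smoothness. The visit times need not be uniform, and the errors need not be Gaussian.
2. **Power at vanishing separation (Theorem 4.2).** Three visits per subject suffice to detect a separation of order $n^{-1/10}$. Two suffice if the groups are not too unbalanced. No condition on the clustering rule is needed.
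3. **Optimality (Theorem 4.3 and Proposition 4.4).** We prove a matching lower bound and show that one visit never suffices. We also show that a powerful test cannot be valid at every partition of every deterministic rule.

The main tool is a quartic polynomial of repeated measurements whose null expectation is a sum of nonnegative terms, however poorly the mean and covariance are estimated. A truncation lemma converts this inequality into a finite-sample bound without any moment assumption.

### 1.3 Related Work

**Selective inference.** The conditional framework is that of Fithian, Sun and Taylor (2014). Exact post-clustering tests exist for Gaussian vectors with known covariance (Gao, Bien and Witten, 2024; Chen and Witten, 2023) and with unknown scalar variance (Yun and Barber, 2023). González-Delgado et al. (2023) study dependent rows and plug-in estimates.

The strongest result we know is that of Chen and Gao (2026), whose test is exact under an arbitrary unknown covariance matrix. It covers Gaussian records on a common time grid, but not subject-specific times. Given such times, the embedded vectors have different means and covariances under the null. Unconditionally, they are not Gaussian.

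**E-values and randomization.** We use the standard operations of multiplying and averaging e-values (Vovk and Wang, 2021; Waudby-Smith and Ramdas, 2024). Xu, Wang and Ramdas (2022) exploit their robustness to arbitrary selection. Randomizing a selection rule to aid inference follows Tian and Taylor (2018).

**Mixture detection.** Liu et al. (2008) assess a split by testing a single Gaussian population. Skewness and kurtosis are classical statistics for this purpose. For vectors with unknown covariance, the detectable mean difference scales in $n$ as $n^{-1/8}$ for balanced mixtures and $n^{-1/6}$ for unbalanced ones (Verzelen and Arias-Castro, 2017). Our lower bound hides the signal in a rapidly oscillating nuisance function, as in Wang et al. (2008) and Shah and Peters (2020).

**Sparse functional data.** Pooling subjects to estimate means and covariances follows Yao, Müller and Wang (2005). Wu, Stute and Zhu (2012) estimate moments of random effects from products of repeated measurements. Zhu and Wang (2022) compare two sparse samples with known labels.

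### 1.4 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $c,C$ for positive constants that may change between lines.

We use two forms of Bernstein's inequality (Vershynin, 2018, Section 2.8). For $k$ independent variables bounded by $b$ with variances at most $v$, the average deviates from its mean by more than $x$ with probability at most $2\exp\{-ckx^2/(v+bx)\}$. For variables with bounded sub-exponential norms and $x\le1$, the bound is $2\exp(-ckx^2)$. By Chernoff's bound, a binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.

The Hellinger distance is defined by $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It dominates total variation and does not increase under a common Markov kernel. Its square is subadditive over products and is at most $\min\{2,\chi^2(P\|Q)\}$.

### 1.5 Paper Organization

Section 2 formulates the problem, Section 3 constructs the test, and Section 4 states the guarantees. Section 5 discusses limitations. All proofs are in the appendices.

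## 2 Problem Formulation

### 2.1 Model Setup

Subject $i\in[n]$ has a fixed number $r_{ij}$ of visits for feature $j\in[m]$. At visit $k$ we observe a time $t_{ijk}\in[0,1]$ and the value
$$W_{ijk}=Z_{ij}(t_{ijk})+\epsilon_{ijk}.$$
We call $\omega_{ijk}=(t_{ijk},\epsilon_{ijk})$ the *mark* of the visit.

**Assumption 1.** The curves $Z_i=(Z_{ij})_{j\in[m]}$ are independent multivariate Gaussian processes with continuous means $\mu_i$ and a common continuous covariance function $R$. The marks are independent of each other and of the curves, and their law depends only on $j$.

The *ZGZ model* is the special case with Lipschitz $\mu_i$ and $R$, uniform times, and $\mathcal N(0,\sigma_j^2)$ errors independent of the times. It places no known bound on the Lipschitz constants.

### 2.2 Formulation of the Post-clustering Inference Problem

A clustering rule, possibly randomized, maps the data to an unordered partition $\widehat{\mathcal C}$ of $[n]$ into two nonempty clusters. The null hypothesis of ZGZ says that each cluster has a common mean and that the two means agree. For every partition, this is
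$$H_0:\ \mu_1=\dots=\mu_n.$$

**Definition 1.** A p-value $p$ is *selectively valid at* a partition $\mathcal C$ of positive probability if
$$\mathbb P_{H_0}(p\le\alpha\mid\widehat{\mathcal C}=\mathcal C)\le\alpha\quad\text{for all }\alpha\in(0,1).$$

Existing pivots can fail badly when the number of visits is finite.

**Example 1.** Take $m=1$, a fixed number $r$ of visits, and the single basis function $\phi_1\equiv1$. PSIMF then clusters a multiple of each subject's sum of observations. Use any rule that recovers two groups of points once their distance is a sufficiently large multiple, depending on $n$, of their diameters. Exact 2-means and the usual linkages are such rules.

Let $R=0$ and $\sigma=1$. Let the common mean equal $y_n$ on $[0,n^{-2/3}]$, vanish beyond $n^{-2/3}+n^{-2}$, and be linear in between. With probability tending to one, no visit falls in the linear part, no subject has two visits in $[0,n^{-2/3}]$, and some but not all subjects have one.

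If $y_n$ grows fast enough, the rule separates these subjects from the rest, and it still does so when the contrast is multiplied by any factor of at least $1/2$. The standardized contrast $U$ satisfies $U^2\ge n/2$, because $U^2/(n-1)$ is the between-cluster share of the total sum of squares. Hence the PSIMF p-value is at most $\mathbb P(\chi_1\ge U)/\mathbb P(\chi_1\ge U/2)\to0$. Its type-I error therefore tends to one along a sequence of nulls in the ZGZ model. The normality hypothesis of their Theorem 4.1 does not hold here.

## 3 Selective Inference for Sparse Functional Data

We describe the construction for one feature and drop the index $j$. The tuning parameters are integers $r\ge2$ and $J\ge1$ and a threshold $A>0$. They affect power but not validity.

Keep the subjects with at least $r$ visits, and use their first $r$ visits. Put these subjects in a uniformly random order, independently of everything else. Form four folds of equal size, dropping at most three subjects. The clustering rule itself may use all the data. Finally, divide $[0,1]$ into $J$ equal *windows* and into $J^2$ equal *bins*.

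### 3.1 Pooled Pilot Estimates

Compute the sample standard deviation of the first observations in fold 1. Round it down to an integer power of two, $u$, and divide all observed values by $u$.

On fold 2, compute the following for all bins $B,B'$. Each average runs over the subjects who have the required visits.

- $\hat\mu(B)$ is the average of a subject's first observation $W$ in $B$.
- $\hat v(B)$ is the average of $(W-\hat\mu(B))^2$, truncated to $[0,A^2]$.
- $\hat\Gamma(B,B')$ is the average of $(W-\hat\mu(B))(W'-\hat\mu(B'))$, truncated to $[-A^2,A^2]$. Here $W'$ is the subject's first observation in $B'$ other than $W$.

We regard these estimates as step functions of time. The *residual* of a visit is $X=W-\hat\mu(t)$.

### 3.2 Window Selection

For a visit with time $t$ and residual $X$, set
$$H_3=X^3-3\hat v(t)X,\qquad H_4=X^4-6\hat v(t)X^2+3\hat v(t)^2.$$
For each window and each $d\in\{3,4\}$, average $H_d\mathbb 1\{|X|\le A\}$ over the subjects of fold 3 who visit the window, using their first visit there. Let $I_d$ be the first window at which the absolute value of this average is largest.

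### 3.3 Cross-visit Statistics

In fold 4, take the subjects with at least two visits in $I_4$ and group them into consecutive blocks of three, discarding any remainder. Separately, do the same for the subjects with at least three visits in $I_3$.

Within a block, use only visits in the relevant window. Let $X_1,X_2$, and $X_3$ when needed, be the first residuals of the first subject. Let $X_4$ and $X_5$ be the first residuals of the second and third subjects. Write $t_k$ for the time of $X_k$. For blocks in $I_4$ and $I_3$ respectively, define
$$
\begin{aligned}
F={}&(X_1^2-\hat v(t_1))(X_2^2-\hat v(t_2))-4\hat\Gamma(t_1,t_2)X_1X_2\\
&+2\hat\Gamma(t_1,t_2)^2+4\hat\Gamma(t_1,t_4)X_1X_4,\\[2pt]
T={}&X_1X_2X_3-3X_1X_2X_4+2X_1X_4X_5.
\end{aligned}
$$

**Lemma 1 (Moment identities).** Let $\hat\mu,\hat v,\hat\Gamma$ be fixed bounded functions. Suppose the three curves are independent copies of $\bar\mu+G+S\Delta$. Here $\bar\mu$ and $\Delta$ are continuous, $G$ is centered Gaussian with covariance $R$, and $S$ is an independent, centered, bounded variable with cumulants $\kappa_2,\kappa_3,\kappa_4$. Suppose the marks are i.i.d. and independent of the curves. Set
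$$\Gamma(t,t')=R(t,t')+\kappa_2\Delta(t)\Delta(t'),\quad \Delta_k=\Delta(t_k),\quad \xi_k=\bar\mu(t_k)+\epsilon_k-\hat\mu(t_k).$$
If $\mathbb E\xi_1^2<\infty$, then $\mathbb ET=\kappa_3(\mathbb E\Delta_1)^3$ and
$$
\begin{aligned}
\mathbb EF={}&\big\{\mathbb E[\xi_1^2+\Gamma(t_1,t_1)-\hat v(t_1)]\big\}^2+4\mathbb E[\xi_1\xi_2\Gamma(t_1,t_2)]+2\mathbb E[(\Gamma-\hat\Gamma)^2(t_1,t_2)]\\
&+\kappa_4(\mathbb E\Delta_1^2)^2+4\kappa_3\,\mathbb E\Delta_1^2\;\mathbb E[\xi_1\Delta_1].
\end{aligned}\tag{1}
$$
In particular, if $\Delta=0$, then $\mathbb ET=0$ and $\mathbb EF\ge0$.

*Proof.* See Appendix B.1.

Under the null, errors in the pilot estimates cannot make $\mathbb EF$ negative. A balanced mixture has $\kappa_4<0$ and can make it negative. An unbalanced mixture has $\kappa_3\ne0$ and is detected by $T$.

### 3.4 Selective p-value

Define three scores:
$$f_1=-F/(12A)^4,\qquad f_2=T/(12A)^3,\qquad f_3=-f_2.$$
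Let $\|X\|_\infty$ be the largest absolute residual used by a score. With $y=\max(A,\|X\|_\infty)$, we have $|F|\le11y^4$ and $|T|\le6y^3$. Each score therefore satisfies
$$|f|\le\tfrac1{225}\max(1,\|X\|_\infty/A)^4.\tag{2}$$

**Lemma 2 (Truncation).** Consider at most five i.i.d. marks $\omega_k$. Suppose that, given all the marks, each $X_k$ has law $\mathcal N(\xi(\omega_k),\tau(\omega_k)^2)$. Let $f$ be a function of the marks and $X$ that satisfies (2). Suppose $\mathbb E[f\mid\text{all }\omega_k\in\mathcal G]\le0$ for every set $\mathcal G$ of positive probability on which $\xi$ and $\tau$ are bounded. Then
$$\mathbb E\big[(1+f)\mathbb 1\{\|X\|_\infty\le A\}\big]\le1.$$

*Proof.* See Appendix B.2.

For feature $j$, define the nonnegative statistic
$$\mathcal E_j=\frac13\sum_{a=1}^3\ \prod_{\text{blocks for }f_a}(1+f_a)\mathbb 1\{\|X\|_\infty\le A\}.\tag{3}$$
Empty products equal one. If $u$, or any average in Sections 3.1 and 3.2, is undefined, set $\mathcal E_j=1$.

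**Definition 2.** Let $\mathcal E=m^{-1}\sum_j\mathcal E_j$. For a tolerance $\eta\in(0,1]$, the selective p-value is
$$p_\eta=\min\{1,1/(\eta\mathcal E)\}.$$

### 3.5 Overall Procedure

1. Cluster the subjects with any rule.
2. For each feature, obtain the scale from fold 1 and the pilot estimates from fold 2.
3. Select $I_3$ and $I_4$ on fold 3.
4. Compute (3) on fold 4, average over features, and report $p_\eta$.

The clustering rule is never rerun. The factor $1/\eta$ pays for conditioning on its output.

## 4 Theoretical Guarantees

We begin with the selective type-I error. Call a permutation of the subjects *admissible* if it preserves their count vectors $(r_{i1},\dots,r_{im})$. Two partitions have the same *type* if an admissible permutation maps one to the other. Let $M$ be the number of types. If all subjects have the same counts, the type is the size of the smaller cluster and $M=\lfloor n/2\rfloor$. With $k$ distinct count vectors, $M\le(n+1)^k$.

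A rule is *symmetric* if an admissible permutation of the data permutes its output accordingly, in distribution. The ZGZ pipeline is symmetric when initial centers and ties are chosen at random.

**Theorem 4.1 (Selective type-I error control).** Suppose Assumption 1 and $H_0$ hold. For every $n$, all visit counts and all tuning parameters, $\mathbb E\mathcal E\le1$. Moreover:

(a) For any clustering rule, the partitions at which $p_\eta$ is not selectively valid have total probability at most $\eta$.

(b) For a symmetric rule, $p_\eta$ is selectively valid at every partition whose type has probability at least $\eta$.

(c) Let $M\eta\le1$. Modify a symmetric rule as follows: with probability $M\eta$, choose a type uniformly and output a uniform partition of that type. For the modified rule, $p_\eta$ is selectively valid at every partition.

*Proof.* See Appendix A.1.

For example, take equal counts and $\eta=n^{-10}$. Then (c) gives the selective type-I error control defined by ZGZ, while changing the clustering output with probability below $n^{-9}$.

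We next study power. The rate can be anticipated as follows. A Lipschitz difference of height $\rho$ may be confined to an interval of length about $\rho$. Single visits there can be explained by an oscillating common mean. About $n(r\rho)^2$ subjects have two visits there, and each contributes information of order $\rho^8$. Detection should therefore require $nr^2\rho^{10}\gtrsim1$.

**Definition 3.** For $L\ge3$, the class $\mathcal A(L)$ consists of the distributions under Assumption 1 for which some feature satisfies the following conditions.

1. An arbitrary set of $\pi n$ subjects has mean $\mu^{(1)}$ and the others have mean $\mu^{(2)}$, where $1/L\le\pi\le1-1/L$.
2. The times have a density of at least $1/L$ on $[0,1]$. The errors are $\mathcal N(0,\sigma^2)$ and independent of the times.
3. The functions $\mu^{(1)}/s$, $\mu^{(2)}/s$ and $R/s^2$ are $L$-Lipschitz. Here $s^2>0$ is the variance of one observation of a uniformly chosen subject.

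The *separation* of this feature is $\delta=\|\mu^{(1)}-\mu^{(2)}\|_\infty/s$.

**Theorem 4.2 (Statistical power).** Fix $L\ge3$, $m$ and $\beta\in(0,1)$. There are $K$ and $n_0$, depending only on these, with the following property. Let $n\ge n_0$ and let all $r_{ij}\ge r\ge3$. For $\alpha\in(0,1)$ and $\eta\in(0,1]$, set $\ell=1+\log\{1/(\alpha\eta)\}$ and
$$\rho=\max\left\{\Big(\frac{\ell}{nr^2}\Big)^{1/10},\ \Big(\frac{\log n}{nr}\Big)^{1/9},\ \Big(\frac{\ell+\log n}{n}\Big)^{1/8}\right\}.$$
Suppose $\rho\le1/\log n$, and take $J=\lfloor1/\rho\rfloor$ and $A=J/12$. Then
$$\mathbb P(p_\eta\le\alpha)\ge1-\beta$$
for every distribution in $\mathcal A(L)$ with $\delta\ge K\rho$. The same holds for $r=2$ if $\pi(1-\pi)\ge1/6+1/L$.

*Proof.* See Appendix A.2.

The tuning does not involve $L$, $\pi$, $s$ or $R$. For any separation bounded away from zero, the power tends to one even with $\eta=e^{-\sqrt n}$. Conditionally on any clustering event of probability $q$, such as recovery of the true groups, the power is at least $1-\beta/q$.

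To assess the rate, define
$$\rho_*=\max\{(nr^2)^{-1/10},\ n^{-1/8}\}.$$

**Theorem 4.3 (Lower bounds).** Let all $r_{ij}=r$. Consider any test whose rejection probability is at most $\alpha$ under every null distribution in the ZGZ model.

(a) For each $\zeta>0$ there are $c>0$ and $n_0$, depending only on $\zeta$, such that the following holds. For all $n\ge n_0$ and all $r$, the power is at most $\alpha+\zeta$ at some distribution in $\mathcal A(3)$ with $\delta\ge c\rho_*$.

(b) Suppose $r=m=1$. Take any two mean curves in the ZGZ model and assign them to subjects by i.i.d. labels. Then the power, averaged over the labels, is at most $\alpha$.

*Proof.* See Appendix A.3.

A test that is selectively valid outside partitions of probability $\eta$ has unconditional level at most $\alpha+\eta$. Theorem 4.3 therefore applies to all selective tests.

For fixed $\alpha,\eta$ and $3\le r\le n^{1/8}(\log n)^{-5/4}$, we have $\rho\asymp\rho_*=(nr^2)^{-1/10}$. In this range the upper and lower bounds agree up to constants. Taking $\eta$ polynomially small, as in the example after Theorem 4.1, costs a factor $(\log n)^{1/10}$. For every $r$ and every $\ell=O(\log n)$, we have $\rho\le C(\log n)^{1/8}\rho_*$, because $(nr)^{-1}\le\rho_*^9$.

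Finally, a result covering all symmetric rules needs an exceptional set or a modification of the rule. This is so even when the null distribution is known.

**Proposition 4.4.** In the ZGZ model, let $m=1$, $R=0$ and $\sigma=1$. Fix the number of visits $r$ and any $b>0$. Let $P$ be the null distribution with mean zero. Under $Q$, let the subjects have constant means $\pm b$ with i.i.d. fair signs. There are deterministic symmetric rules for which every p-value that is selectively valid at all partitions under $P$ satisfies $Q(p\le\alpha)\le\alpha+o(1)$ as $n\to\infty$.

*Proof.* See Appendix A.4.

## 5 Discussions

Valid post-clustering inference for irregularly sampled curves does not require many visits per subject. One visit is not enough, and three give the optimal rate. The optimal rate with two visits and strongly unbalanced groups remains open.

The test is conservative rather than exact. Its constants have not been optimized, and as stated it needs very large samples. We make no claim about its numerical performance. A rejection shows that the mean curves are not all equal, which is the negation of the ZGZ null, but it does not certify that the reported clusters are accurate. Gaussianity of the latent curves remains essential to our argument.

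The lower bound uses null curves with large Lipschitz constants, which the ZGZ model allows. It does not address the smaller problem in which a bound on these constants is known. Testing one pair among more than two clusters is also left for future work.

## Appendix A: Proof of Main Theorems

### A.1 Proof of Theorem 4.1

Fix a feature. Condition on the random order, on the data of this feature in folds 1–3, and on the window containing each visit in fold 4. The scale, pilots, selected windows and blocks are then fixed. For each score, the blocks are independent. Within a block, the marks are i.i.d. from the law of a mark given that its time lies in the selected window, and they are independent of the curves.

Given the marks, and in the rescaled units, a residual is Gaussian with mean $\mu(t)+\epsilon-\hat\mu(t)$ and variance $R(t,t)$. Conditioning all marks to lie in a set $\mathcal G$ leaves them i.i.d. Hence Lemma 1 with $\Delta=0$ verifies the hypothesis of Lemma 2 for all three scores. Every factor in (3) has conditional mean at most one, so $\mathbb E\mathcal E_j\le1$ and $\mathbb E\mathcal E\le1$.

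Set $g(\mathcal C)=\mathbb E[\mathcal E\mid\widehat{\mathcal C}=\mathcal C]$. Markov's inequality gives
$$\mathbb P(p_\eta\le\alpha\mid\widehat{\mathcal C}=\mathcal C)\le\alpha\eta\,g(\mathcal C).$$
Thus $p_\eta$ is selectively valid wherever $g\le1/\eta$. Since $\mathbb Eg(\widehat{\mathcal C})\le1$, a second use of Markov's inequality proves (a).

An admissible permutation preserves the null law of the data. Because the subjects are randomly ordered, it also preserves the conditional law of $\mathcal E$ given the data. Given the data, $\mathcal E$ and $\widehat{\mathcal C}$ are independent. For a symmetric rule, both $\mathbb P(\widehat{\mathcal C}=\mathcal C)$ and $\mathbb E[\mathcal E\mathbb 1\{\widehat{\mathcal C}=\mathcal C\}]$ are therefore constant on each type $\mathcal O$. For $\mathcal C\in\mathcal O$ this yields
$$g(\mathcal C)=\frac{\mathbb E[\mathcal E\mathbb 1\{\widehat{\mathcal C}\in\mathcal O\}]}{\mathbb P(\widehat{\mathcal C}\in\mathcal O)}\le\frac1{\mathbb P(\widehat{\mathcal C}\in\mathcal O)},$$
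which proves (b). The rule in (c) is symmetric and gives every type probability at least $\eta$, so (c) follows from (b). ∎

### A.2 Proof of Theorem 4.2

We work with the feature in Definition 3. Constants $c,C$ depend only on $L$, and all $o(1)$ terms are uniform. It suffices to show that one product in (3) is at least $3me^\ell$ with probability at least $1-\beta$.

Set $h=1/J$ and $\theta=\min(1,rh)$. Then $\rho\le h\le2\rho$, $J\ge\log n-1$ and $12A=1/h$. The definition of $\rho$, together with $\theta\ge h$, gives
$$n\theta^2h^8\ge\ell,\qquad n\theta^3h^6\ge\ell,\qquad n\theta h^8\ge\log n.\tag{4}$$

**Reduction to independent labels.** After the random ordering, the group labels are sampled without replacement. Consider a specified label sequence on $k\le3n/4$ positions, with $k_1$ members of group 1. The ratio of its probability to its probability under i.i.d. Bernoulli$(\pi)$ labels is
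$$\frac{\mathbb P\{\mathrm{Bin}(n-k,\pi)=\pi n-k_1\}}{\mathbb P\{\mathrm{Bin}(n,\pi)=\pi n\}}\le C,$$
by Stirling's formula. At the cost of a factor $C$ in failure probabilities, we may assume i.i.d. labels when studying fold 1, and separately when studying folds 2–4.

**Location and scale.** The procedure is unchanged when a constant is added to all values, so assume the pooled mean is zero. The definition of $s$ and the Lipschitz conditions then give $\|\mu^{(1)}\|_\infty,\|\mu^{(2)}\|_\infty,\sigma\le Cs$ and $\|R\|_\infty\le Cs^2$. By Chebyshev's inequality, $u\in(s/4,2s]$ with probability $1-o(1)$. This interval contains three powers of two. By a union bound, it suffices to study folds 2–4 with $u$ fixed at one of them.

After division by $u$, the means and covariance are bounded and Lipschitz with constant $C$. The curves have the form in Lemma 1, with
$$\bar\mu=\pi\mu^{(1)}+(1-\pi)\mu^{(2)},\qquad\Delta=\mu^{(1)}-\mu^{(2)},$$
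and $S$ a centered Bernoulli$(\pi)$ variable. Put $D=\|\Delta\|_\infty$. Then $Kh/4\le D\le C$. We take $K\ge4$, so that $h\le D$.

The cumulants are $\kappa_2=\pi(1-\pi)$, $\kappa_3=\kappa_2(1-2\pi)$ and $\kappa_4=\kappa_2(1-6\kappa_2)$. If $\kappa_2\ge1/5$, or in the stated case $r=2$, we have $\kappa_4\le-c$ and set $d=4$. Otherwise $|\kappa_3|\ge\kappa_2/\sqrt5\ge c$, and we set $d=3$.

**Counts.** Split a subject's visits into $k\le\min(r,3)$ groups of size $\lfloor r/k\rfloor$. A given group meets a given interval of length $x$ with probability at least $c\min(1,rx)$. Hence a subject has at least $k$ visits in a given window with probability at least $c\theta^k$. It has distinct visits in two given bins with probability at least $c\theta^2h^2$.

By (4), all the corresponding expected counts in a fold are at least $cJ^6$. By Chernoff's bound, every count is at least half its expectation, except with probability $CJ^4e^{-cJ^6}=o(1)$. We condition on the bin memberships in fold 2 and the window memberships in folds 3 and 4, and assume these count bounds.

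**Pilot estimates.** Before truncation, the pilots are fixed polynomials in averages of $W$, $W^2$ and $WW'$. There are $O(J^4)$ such averages. Each has at least $cJ^6$ independent terms of bounded sub-exponential norm. By Bernstein's inequality, all are within $h^2$ of their means, except with probability $CJ^4e^{-cJ^2}=o(1)$. The bins have length $h^2$, so on this event
$$\|\hat\mu-\bar\mu\|_\infty+\sup_t|\hat v(t)-\Gamma(t,t)-\sigma^2|+\|\hat\Gamma-\Gamma\|_\infty\le Ch^2.\tag{5}$$
The truncation at $A^2$ is inactive for large $n$. From now on, condition on fold 2 and assume (5). The residuals in folds 3 and 4 then have bounded sub-Gaussian norms.

**The selected window.** Let $x=\bar\mu(t)-\hat\mu(t)$ and $w=\Gamma(t,t)+\sigma^2-\hat v(t)$. Given $t$, the first four cumulants of a residual are $x$, $\hat v(t)+w$, $\kappa_3\Delta(t)^3$ and $\kappa_4\Delta(t)^4$. Therefore
$$
\begin{aligned}
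\mathbb E[H_3\mid t]&=\kappa_3\Delta(t)^3+x^3+3xw,\\
\mathbb E[H_4\mid t]&=\kappa_4\Delta(t)^4+4x\kappa_3\Delta(t)^3+x^4+6x^2w+3w^2.
\end{aligned}
$$
By (5), $\mathbb E[H_d\mid t]=\kappa_d\Delta(t)^d+O(hD^{d-1})$. Inserting $\mathbb 1\{|X|\le A\}$ changes the mean by at most $A^{-4}\mathbb E|H_dX^4|\le Ch^4$.

Each window average has at least $cn\theta$ terms, which are bounded by $h^{-d}$ and have bounded variance. For $y\ge1$, Bernstein's inequality and (4) bound the probability of a deviation above $yh^d$ by $2\exp(-cy\log n)$. Take $y$ to be a large constant and use a union bound over the $J\le n$ windows. With probability $1-o(1)$, the average of every window equals $\kappa_d\Delta(t)^d+O(hD^{d-1})$ for all $t$ in that window.

Compare $I_d$ with a window containing a maximizer of $|\Delta|$. This gives $|\Delta(t)|^d\ge D^d-ChD^{d-1}$ on $I_d$. For large $K$, it follows that
$$|\Delta|\ge D/2\quad\text{on }I_d.\tag{6}$$
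By continuity, $\Delta$ has constant sign there. Condition on fold 3 and assume (6).

**Growth of the product.** If $d=4$, then (1), (5) and (6) give, for large $K$,
$$\mathbb EF\le-cD^4+Ch^4+Ch^2D^3\le-cD^4/2.$$
Here we used that the errors are centered and independent of the times. If $d=3$, Lemma 1 gives $|\mathbb ET|\ge cD^3$. In either case, one of the scores satisfies $\mathbb Ef\ge ch^dD^d\ge cKh^{2d}$.

Let $\mathcal B=\{\|X\|_\infty\le A\}$. The residuals have bounded moments, so $\mathbb Ef^2\le Ch^{2d}$ and
$$\mathbb E|f|\mathbb 1_{\mathcal B^c}\le A^{-4}\,\mathbb E\big[|f|\,\|X\|_\infty^4\big]\le Ch^{d+4}\le Ch^{2d}.$$
On $\mathcal B$ we have $|f|\le1/2$, and thus $(1+f)^{-1}\le1-f+2f^2$. For large $K$,
$$\mathbb E\big[(1+f)^{-1};\mathcal B\big]\le1-\mathbb Ef+\mathbb E|f|\mathbb 1_{\mathcal B^c}+2\mathbb Ef^2\le\exp(-cKh^{2d}).$$

There are at least $cn\theta^2$ blocks if $d=4$, and at least $cn\theta^3$ if $d=3$. Independence, (4) and Markov's inequality give
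$$\mathbb P\Big(\mathcal B\text{ holds in every block and }\prod(1+f)<3me^\ell\Big)\le3me^{\ell-cK\ell}\le3me^{1-cK}$$
once $cK\ge1$. The probability that $\mathcal B$ fails in some block is at most $Cne^{-cA^2}=o(1)$.

The total failure probability is at most $Cme^{-cK}+o(1)$. Choosing $K$ and then $n_0$ large proves the theorem. ∎

### A.3 Proof of Theorem 4.3

We may assume $m=1$, since further features can be independent pure noise under both hypotheses. Below, $S,S_k$ are fair signs and $g,e_k$ are standard normal, all independent.

**Lemma 3.** For $x\in[-1/2,1/2]^r$, let $Q_x$ and $P_x$ be the laws of
$$(x_kS+e_k)_{k\le r}\qquad\text{and}\qquad\Big(x_k(S_k+g)+\sqrt{1-x_k^2}\,e_k\Big)_{k\le r},$$
respectively. Both are within Hellinger distance $C\|x\|_2^4$ of $\mathcal N(0,I+xx^\top)$, for an absolute constant $C$. If $x$ has at most one nonzero coordinate, then $P_x=Q_x$.

*Proof.* See Appendix B.3.

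**Oscillating nulls.** Divide $[0,1]$ into $N$ equal cells. Let $\chi_l$ be a Lipschitz function that vanishes outside cell $l$ and equals one on a plateau covering a fraction $1-1/N$ of it. Let $\mathcal D_N$ be the event that all $nr$ times fall on distinct plateaus. For fixed $n$ and $r$, $\mathbb P(\mathcal D_N)\to1$ as $N\to\infty$.

**Proof of (b).** Draw i.i.d. group labels $a_l$ for the cells. Consider the null with common mean $\sum_l\chi_l\mu^{(a_l)}$ and the given $R$ and $\sigma$. Averaged over the $a_l$, and given times in $\mathcal D_N$, the values have exactly their law under the alternative with i.i.d. subject labels. The power is therefore at most $\alpha+\mathbb P(\mathcal D_N^c)$. Let $N\to\infty$.

**Proof of (a) when $r\le n^{1/8}$.** Let $b=c(nr^2)^{-1/10}$ with $c\le1/2$, and let $\psi(t)=(b-|t-1/2|)_+$. Let $Q$ be the law of one subject with mean $S\psi$, $R=0$ and $\sigma=1$. Given the times, its values have law $Q_x$ with $x_k=\psi(t_k)$. Define $P^*$ in the same way, with $P_x$ in place of $Q_x$.

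We first show that the test rejects with probability at most $\alpha$ under $(P^*)^n$. Draw i.i.d. fair signs $a_l$, set $\varphi=(1/2-\psi^2)^{1/2}$, and consider the null given by
$$\mu=\psi\sum_la_l\chi_l,\qquad R(t,t')=\psi(t)\psi(t')+\varphi(t)\varphi(t')\sum_l\chi_l(t)\chi_l(t'),\qquad\sigma^2=\tfrac12.$$
These functions are Lipschitz and $R$ is positive semidefinite, so this null belongs to the ZGZ model. On $\mathcal D_N$, every visit receives its own sign $a_l$. The second term of $R$ and the error together contribute independent noise of variance $1-\psi(t)^2$. Thus, averaged over the signs and given times in $\mathcal D_N$, the values have their law under $(P^*)^n$. Letting $N\to\infty$ proves the claim.

Let $V\sim\mathrm{Bin}(r,2b)$ count a subject's visits in the support of $\psi$. Since $r\le n^{1/8}$, we have $2rb\le1$. In terms of falling factorials,
$$V^4\mathbb 1\{V\ge2\}\le(V)_4+6(V)_3+8(V)_2,$$
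and the right side has mean at most $15(2rb)^2$. Lemma 3 and $\|x\|_2^2\le b^2V$ now give
$$d_H^2\big((P^*)^n,Q^n\big)\le Cnb^8\,\mathbb E[V^4\mathbb 1\{V\ge2\}]\le Cnr^2b^{10}=Cc^{10}.$$
For small $c$, the power under $Q^n$ is at most $\alpha+\zeta/2$.

**Proof of (a) when $r>n^{1/8}$.** Let $b=cn^{-1/8}$ with $c\le1/2$. Let $Q$ be the law of a subject with constant curve $bS+g$ and $\sigma=1$. Compare it with the null $\mu=0$, $R\equiv1+b^2$, $\sigma=1$. In both cases, the data arise from the constant value of the curve through the same Markov kernel. Lemma 3 in dimension one bounds the squared Hellinger distance for $n$ subjects by $Cnb^8=Cc^8$. For small $c$, the power under $Q^n$ is again at most $\alpha+\zeta/2$.

**Fixing the labels.** In both cases $b=c\rho_*$. The proportion of positive signs lies in $[1/3,2/3]$ except with probability at most $2e^{-n/18}$. Every such labeling gives a distribution in $\mathcal A(3)$ with $1\le s\le3/2$, so $\delta=2b/s\ge b$. For large $n$, at least one of these labelings has power at most $\alpha+\zeta$. ∎

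### A.4 Proof of Proposition 4.4

The log-likelihood ratio is
$$\Lambda=\log\frac{dQ}{dP}=\sum_{i=1}^n\Big\{\log\cosh\Big(b\sum_kW_{ik}\Big)-\frac{rb^2}2\Big\}.$$
It is symmetric in the subjects and has variance $O(n)$ under $Q$. Cover the interval of radius $n^{3/5}$ around $\mathbb E_Q\Lambda$ by $O(n^{4/5})$ disjoint intervals of length $n^{-1/5}$, numbered from one. Let $l$ be the index of the interval containing $\Lambda$, with $l=0$ if there is none. By Chebyshev's inequality, $Q(l=0)\to0$.

For large $n$, let one cluster consist of the $\lfloor n/2\rfloor-l$ subjects with the largest average values. Ties have probability zero. This rule is symmetric, and its output determines $l$.

On an event $\{\widehat{\mathcal C}=\mathcal C\}$ with $l\ge1$, the ratio $dQ/dP$ varies by a factor of at most $\exp(n^{-1/5})$. Hence
$$Q(p\le\alpha\mid\widehat{\mathcal C}=\mathcal C)\le e^{n^{-1/5}}P(p\le\alpha\mid\widehat{\mathcal C}=\mathcal C)\le\alpha e^{n^{-1/5}}.$$
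Averaging over partitions under $Q$ completes the proof. ∎

## Appendix B: Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

Condition on the marks and write $X_k=\xi_k+Y_k$, where $Y_k$ is centered. Abbreviate $\Gamma_{kl}=\Gamma(t_k,t_l)$, and likewise for $\hat\Gamma$. Gaussian cumulants vanish beyond order two, so
$$\mathbb E[Y_1^2Y_2]=\kappa_3\Delta_1^2\Delta_2,\qquad\mathrm{Cov}(Y_1^2,Y_2^2)=2\Gamma_{12}^2+\kappa_4\Delta_1^2\Delta_2^2.$$
Set $z_k=\xi_k^2+\Gamma_{kk}-\hat v(t_k)$. The first term of $F$ has conditional mean
$$z_1z_2+2\Gamma_{12}^2+4\xi_1\xi_2\Gamma_{12}+\kappa_4\Delta_1^2\Delta_2^2+2\kappa_3(\xi_2\Delta_1^2\Delta_2+\xi_1\Delta_1\Delta_2^2).$$
The other three terms have conditional mean
$$-4\hat\Gamma_{12}(\Gamma_{12}+\xi_1\xi_2)+2\hat\Gamma_{12}^2+4\hat\Gamma_{14}\xi_1\xi_4.$$
Now average over the i.i.d. marks. The terms $\hat\Gamma_{12}\xi_1\xi_2$ and $\hat\Gamma_{14}\xi_1\xi_4$ have equal means and cancel, which gives (1). When $\Delta=0$, only the first three terms of (1) remain. The first and third are nonnegative as squares, and the second is nonnegative because $R$ is a positive semidefinite kernel.

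For $T$, let $x=\mathbb E\xi_1$ and $\gamma=\mathbb E\Gamma_{12}$. The same conditioning gives
$$\mathbb EX_1X_2X_3=x^3+3x\gamma+\kappa_3(\mathbb E\Delta_1)^3,\quad\mathbb EX_1X_2X_4=(x^2+\gamma)x,\quad\mathbb EX_1X_4X_5=x^3.$$
Combining these with coefficients $1,-3,2$ gives the claim. ∎

### B.2 Proof of Lemma 2

Let $\mathcal G$ be the set of marks at which a $\mathcal N(\xi,\tau^2)$ variable leaves $[-A,A]$ with probability below $1/3$. On $\mathcal G$ we have $|\xi|\le A$. We also have $\tau\le1.2A$, because $2/3<2A/(\sqrt{2\pi}\,\tau)$ when $\tau>0$. Write $\mathcal B=\{\|X\|_\infty\le A\}$.

Suppose some mark is outside $\mathcal G$. Then $\mathbb P(\mathcal B\mid\omega)\le2/3$. Since $1+f\le3/2$ on $\mathcal B$,
$$\mathbb E[(1+f)\mathbb 1_{\mathcal B}\mid\omega]\le1.\tag{7}$$

Now suppose all marks are in $\mathcal G$, and let $g$ be standard normal. The Gaussian tail is log-concave and $\xi(\omega_k)\le A$. Therefore, given $X_k>A$, the overshoot $X_k-A$ is stochastically smaller than $\tau(\omega_k)|g|$. The same holds for the lower tail. Minkowski's inequality and $(1+1.2\cdot3^{1/4})^4<45$ give
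$$\mathbb E\big[X_k^4\mathbb 1\{|X_k|>A\}\mid\omega\big]\le45A^4\,\mathbb P(|X_k|>A\mid\omega).$$
There are at most five coordinates, so (2) implies
$$\mathbb E[|f|\mathbb 1_{\mathcal B^c}\mid\omega]\le\frac{45}{225}\sum_k\mathbb P(|X_k|>A\mid\omega)\le\mathbb P(\mathcal B^c\mid\omega).$$
Consequently,
$$\mathbb E[(1+f)\mathbb 1_{\mathcal B}\mid\omega]=1+\mathbb E[f\mid\omega]-\mathbb E[(1+f)\mathbb 1_{\mathcal B^c}\mid\omega]\le1+\mathbb E[f\mid\omega].\tag{8}$$
Integrate (7) and (8) over their respective sets of marks. By hypothesis, $\mathbb E[f\,\mathbb 1\{\text{all }\omega_k\in\mathcal G\}]\le0$, and the lemma follows. ∎

### B.3 Proof of Lemma 3

For $|a|<1$, let $\nu_a$ be the law of $aS+\sqrt{1-a^2}\,g$. Let $\mathrm{He}_k$ denote the probabilists' Hermite polynomials. By Mehler's formula, the density of $\nu_a$ relative to $\mathcal N(0,1)$ is $\sum_ka^k\,\mathbb E[\mathrm{He}_k(S)]\,\mathrm{He}_k/k!$, and $\sum_k2^{-k}\mathrm{He}_k(1)^2/k!$ is finite. We have $\mathbb E\,\mathrm{He}_k(S)=0$ for $k=1,2,3$. Hence, for $a^2\le1/2$,
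$$\chi^2\big(\nu_a\,\|\,\mathcal N(0,1)\big)=\sum_{k\ge4}\frac{a^{2k}\{\mathbb E\,\mathrm{He}_k(S)\}^2}{k!}\le Ca^8.$$
Since $d_H^2\le2$, it follows for all $|a|<1$ that
$$d_H^2(\nu_a,\mathcal N(0,1))\le Ca^8.\tag{9}$$

The laws $Q_x$ and $\mathcal N(0,I+xx^\top)$ differ only in the direction of $x$. Rescale that coordinate and apply (9) with $a=\|x\|_2/(1+\|x\|_2^2)^{1/2}$. This gives the bound for $Q_x$.

Adding the independent vector $xg$ turns $\bigotimes_k\nu_{x_k}$ into $P_x$, and turns $\mathcal N(0,I)$ into $\mathcal N(0,I+xx^\top)$. The squared distance between the last two resulting laws is therefore at most $C\sum_kx_k^8\le C\|x\|_2^8$.

Finally, $x_kg+\sqrt{1-x_k^2}\,e_k$ is standard normal. If all other coordinates of $x$ vanish, it is also independent of the other entries, so $P_x=Q_x$. ∎

## References

Chen, Y. T. and Gao, L. L. (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.

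Chen, Y. T. and Witten, D. M. (2023). Selective inference for k-means clustering. *J. Mach. Learn. Res.* 24.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. *J. Amer. Statist. Assoc.* 119.

González-Delgado, J., Deronzier, M., Cortés, J. and Neuvial, P. (2023). Post-clustering inference under dependence. arXiv:2310.11822.

Liu, Y., Hayes, D. N., Nobel, A. and Marron, J. S. (2008). Statistical significance of clustering for high-dimension, low-sample size data. *J. Amer. Statist. Assoc.* 103.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

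Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. *Ann. Statist.* 45.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86.

Wu, P., Stute, W. and Zhu, L.-X. (2012). Efficient estimation of moments in linear mixed models. *Bernoulli* 18.

Xu, Z., Wang, R. and Ramdas, A. (2022). Post-selection inference for e-value based confidence intervals. arXiv:2203.12572.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* 100.

Yun, Y.-J. and Barber, R. F. (2023). Selective inference for clustering with unknown variance. *Electron. J. Stat.* 17.

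Zhu, C. and Wang, J.-L. (2022). Testing homogeneity: the trouble with sparse functional data. arXiv:2207.00941.

Zhu, Z., Gai, X. and Zhang, A. R. (2024). Functional post-clustering selective inference with applications to EHR data analysis. arXiv:2405.03042.
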